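# Optimal Risk Bounds for the Doubly-Sampled Multi-class to Binary Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification with a very large number $K$ of classes, when each of $M$ training examples is compared with only $\kappa$ randomly drawn wrong classes. Joshi, Amini, Partalas, Iutzeler and Maximov bounded the ranking risk of this procedure by a fractional Rademacher complexity of the sampled pairs and a confidence term of order $\sqrt{K/(M\kappa)}$. We prove a bound in terms of the complexity of the original multi-class problem, with no assumption on the pairs and no logarithmic loss. For every class of predictors without ties, the worst-case uniform deviation is at most a constant times that of the complete reduction, plus $O(1/\kappa)$. Thus $\sqrt M$ sampled classes always suffice, whatever $K$ is. When the multi-class loss has Rademacher complexity $\sqrt{D/n}$ on $n$ points, the rate is
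$$\sqrt{\frac DM}+\min\left\{\Big(\frac{D}{M\kappa}\Big)^{1/3},\ \sqrt{\frac{DK}{M\kappa}}\right\}.$$
A matching lower bound holds for every algorithm that learns a scoring function from the sampled pairs.

## 1 Introduction

In extreme classification, comparing the true class of each example with all its competitors is too costly. The double sampling strategy of Joshi et al. [14] resamples the examples to balance the classes, keeps $\kappa$ random competitors per example, and trains a binary classifier on the resulting pairs. Its main guarantee [14, Theorem 2] does not tell how large $\kappa$ must be. The confidence term is vacuous unless $M\kappa$ exceeds a multiple of $K$, and the complexity term need not decrease with $\kappa$.

Two lines of work bear on this question. The first treats the pairs as graph-dependent data and splits them into independent sets [13, 22, 17]. Its localized form was recently sharpened in [18]. These bounds involve the complexity of the binary problem, which can be polynomially larger than that of the multi-class problem (Section 3).

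The second line studies the sampling directly. Clémençon, Colin and Bellet [8] show, under a VC assumption on the kernels, that a linear number of terms of a $U$-statistic preserves the learning rate. In contrastive learning, [15, 11] obtain bounds with a mild dependence on the number of negatives or of classes. Li et al. [16] obtain a bound of the form $O(1/\kappa+1/\sqrt M)$ for supervised contrastive objectives. That result is the closest to ours in form, but it concerns surrogate losses, for which sampling the negatives creates a bias. For the $0/1$ ranking loss the sampled risk is unbiased, and the difficulty lies in uniformity over a class of discontinuous functions. Logarithm-free uniform convergence bounds for real-valued classes [9, 3] do not pass through this discontinuity. Bartl and Mendelson [4] do treat thresholds, through chaining and a bounded density assumption.

**Contributions.** We bound the error caused by sampling competitors by the Rademacher complexity of the ranks of the classes (Theorem 1). We deduce stronger forms of the global and local inequalities of [14, Theorem 2] (Theorem 2). We then show that the dependence on $M$, $\kappa$ and $K$ is minimax optimal (Theorem 3). The key observation is that a random competitor has a uniformly distributed rank, so few competitors are ranked close to the true class. We exploit this at all scales, applying the disambiguation procedure of Alon, Hanneke, Holzman and Moran [2] only to the pairs that coarser scales leave undecided.

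## 2 Risk bounds for the doubly-sampled reduction

Let $\mathcal Y=[K]$ with $K\ge2$, and put $L=K-1$. Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$ with class probabilities $\mu_y$. Let $\mathcal G$ be a nonempty class of predictors $g:\mathcal X\times\mathcal Y\to\mathbb R$, taken countable to avoid questions of measurability. For $z=(x,y)$, the pair loss, ranking loss and risk are
$$\ell_g(z,k)=\mathbf 1[g(x,y)\le g(x,k)],\qquad e(g,z)=\frac1L\sum_{k\ne y}\ell_g(z,k),\qquad R(g)=\mathbb E_{\mathcal D}\,e(g,z).$$
The letters $C,c$ denote positive universal constants that may change from line to line.

### 2.1 Dyadic examples and double sampling

As in the proofs of [14], the resampled set $\mathcal S_\pi=(z_i)_{i\le M}$, with $z_i=(x_i,y_i)$, is i.i.d. from a distribution $\mathcal D_\pi$. This distribution has the class-conditional laws of $\mathcal D$ and class probabilities $\pi_y$, with the same support as $\mu$. For instance, suppose each example of class $y$ in an i.i.d. set $\mathcal S$ of size $m$ is retained independently with probability $p_y>0$. Then the model holds conditionally on $M$, with $\pi_y\propto\mu_yp_y$. Put $\alpha=\max_y\mu_y/\pi_y$, where maxima of this kind run over the support.

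For each $i$, an independent uniform subset $Y_i\subseteq\mathcal Y\setminus\{y_i\}$ of size $\kappa\in[L]$ is drawn. This gives $N=M\kappa$ pairs $(i,k)$. In [14], predictors have the form $g=f\circ\phi$ for a joint feature map $\phi$. The learner receives the *dyadic examples* $(\phi(x_i,y_i),\phi(x_i,k))$, $k\in Y_i$, with the true class marked.

For class weights $v\in[0,1]^K$, define
$$\hat e_i(g)=\frac1\kappa\sum_{k\in Y_i}\ell_g(z_i,k),\qquad \hat R^v_\kappa(g)=\frac1M\sum_{i=1}^M v_{y_i}\hat e_i(g).$$
The choice $v\equiv1$ gives the empirical risk of [14], which we denote by $\hat R_\kappa$.

A *cover* is a family of sets $\mathcal C_j$ of sampled pairs, with weights $c_j\ge0$. Each set contains at most one pair per example, and the sets containing any given pair have total weight one. With independent uniform signs $\xi$, the fractional Rademacher complexity [22] of a cover is
$$\mathfrak R(\mathcal G)=\frac2N\,\mathbb E\sum_jc_j\sup_{g\in\mathcal G}\sum_{(i,k)\in\mathcal C_j}\xi_{ik}\,\ell_g(z_i,k).$$
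Our upper bounds hold for every cover.

### 2.2 The cost of sampling classes

Let $e^+(g,(x,y))$ be the number of classes ranked before $y$ by $g(x,\cdot)$, divided by $L$, when ties are resolved in favor of the smaller label. Define $e^-$ likewise, in favor of the larger label. Our complexity measure is
$$\rho_n=\max_{e'\in\{e,e^+,e^-\}}\ \sup_{z_1,\dots,z_n}\ \mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{t=1}^n\xi_t\,e'(g,z_t).$$
Call $\mathcal G$ *tie-free* if every $g(x,\cdot)$ is injective. Then $e=e^+=e^-$, and $\rho_n$ is the usual worst-case Rademacher complexity of the multi-class loss. Averaging over subsets of indices shows that $\rho_n$ is nonincreasing. Define
$$\Gamma(\rho)=\min\Big\{\rho_{n_0},\ \min_{1\le n\le M}\Big(\rho_n+\frac n{M\kappa}\Big)\Big\},\qquad n_0=\Big\lceil\frac{M\kappa}{K-1}\Big\rceil\le M .\tag{1}$$
In particular,
$$\rho_M\le\Gamma(\rho)\le\rho_M+\frac1\kappa .\tag{2}$$

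**Theorem 1.** *For every class $\mathcal G$, all fixed examples $z_1,\dots,z_M$ and all $w_1,\dots,w_M\in[-1,1]$,*
$$\mathbb E\sup_{g\in\mathcal G}\frac1M\sum_{i=1}^Mw_i\big(e(g,z_i)-\hat e_i(g)\big)\le C\,\Gamma(\rho).$$

All proofs are in Appendix A. To state the risk bound, put
$$\Psi(\mathcal G)=\min\{\mathfrak R(\mathcal G),\ C_0\Gamma(\rho)\},$$
where $C_0$ is a sufficiently large universal constant. Let $\mathcal G_r$ consist of the $g\in\mathcal G$ with $\operatorname{Var}[v_y\ell_g(z,k)]\le r$, where $z=(x,y)\sim\mathcal D_\pi$ and $k$ is uniform on $\mathcal Y\setminus\{y\}$. In $\Psi(\mathcal G_r)$, both complexities are computed on $\mathcal G_r$.

**Theorem 2.** *Fix $\delta\in(0,1)$, $r>0$, and weights $v\in[0,1]^K$ with $\alpha v_y\pi_y\ge\mu_y$ for all $y$, for example $v\equiv1$.*

*(a) With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*
$$R(g)\le\alpha\hat R^v_\kappa(g)+\alpha\Psi(\mathcal G)+\alpha\sqrt{\frac{\log(1/\delta)}{2M}}.$$

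*(b) With probability at least $1-\delta$, every $g\in\mathcal G_r$ satisfies*
$$R(g)\le\alpha\hat R^v_\kappa(g)+\alpha\Psi(\mathcal G_r)+2\alpha\Big(\sqrt{\Psi(\mathcal G_r)}+\sqrt{\tfrac r2}\Big)\sqrt{\frac{\log(1/\delta)}M}+\frac{\alpha\log(1/\delta)}{3M}.$$

*(c) Let $v\equiv1$, and let $\eta_y$ be the class frequencies in $\mathcal S\sim\mathcal D^m$. Each of (a) and (b) holds with probability at least $1-2\delta$ when $\alpha$ is replaced by $\hat\alpha=\max_y\eta_y/\pi_y$ and $\sqrt{\log(1/\delta)/(2m)}$ is added to the right side.*

*(d) If $v_y=\mu_y/(\alpha\pi_y)$ on the support, a minimizer $\hat g$ of $\hat R^v_\kappa$ satisfies $\mathbb ER(\hat g)-\inf_{\mathcal G}R\le\alpha\Psi(\mathcal G)$.*

Theorem 1 also compares the sampled and complete reductions for each individual class. Take $\pi=\mu$ and let
$$U_\kappa=\sup_{\mathcal D}\ \mathbb E\sup_{g\in\mathcal G}|R(g)-\hat R_\kappa(g)|.$$
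Then $U_{K-1}$ is the worst-case uniform deviation when all competitors are used.

**Corollary 1.** *Every tie-free class satisfies*
$$\frac c{\sqrt M}\le U_{K-1}\le U_\kappa\le C\Big(U_{K-1}+\frac1\kappa\Big).$$
*In particular, $U_\kappa\le CU_{K-1}$ whenever $\kappa\ge\sqrt M$.*

When ties occur, $e^\pm$ cannot be omitted from the definition of $\rho_n$. On a domain of $M$ inputs, take all predictors with values in $\{0,-1\}$ that use $-1$ at most $\kappa$ times per input. Their losses $e$ lie in $[1-\kappa/L,1]$, so the loss class has complexity at most $\kappa/L$. Yet if the $x_i$ are distinct, one of these predictors has $\hat e_i=0$ for all $i$.

### 2.3 A matching lower bound

For a sequence $\lambda$, define $\Gamma(\lambda)$ by (1), with $\lambda$ in place of $\rho$.

**Theorem 3.** *Fix $K,M,\kappa$. Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be such that $\sqrt n\,\lambda_n$ is nondecreasing, and is constant on $\{n\le M:\lambda_n<1/L\}$. There are a finite domain $\mathcal X$, a feature map $\phi$, and a finite tie-free class $\mathcal G$ of predictors $f\circ\phi$ with the following properties.*

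1. *$\rho_n\le\lambda_n$ for all $n$.*
2. *For every possibly randomized algorithm that maps the dyadic examples to an arbitrary function $\hat f$ of the features, some distribution $\mathcal D$, sampled with $\pi=\mu$, gives*
$$\mathbb ER(\hat f\circ\phi)-\min_{\mathcal G}R\ge\Gamma(\lambda)/300 .$$

The constancy condition is void when $\lambda_M\ge1/L$. All the hypotheses hold, for every $K$, when $\lambda_n=\min\{1,\sqrt{D/n}\}$ with $D\ge1$.

## 3 Results and comparison

**The optimal rate.** Take $\lambda_n=\min\{1,\sqrt{D/n}\}$ with $1\le D\le M$. The two terms of the inner minimum in (1) balance at $n=D^{1/3}N^{2/3}$. Taking the constraint $n\le M$ into account gives
$$\Gamma(\lambda)\asymp\sqrt{\frac DM}+\min\left\{\Big(\frac D{M\kappa}\Big)^{1/3},\ \sqrt{\frac{DK}{M\kappa}}\right\}.\tag{3}$$
By Theorems 2(d) and 3, this is the order of the minimax excess risk for the hardest class with $\rho\le\lambda$, when $\pi=\mu$. Empirical risk minimization attains it. The rate $\sqrt{D/M}$ of the complete reduction is preserved exactly when $\kappa\gtrsim\min\{K,\sqrt{M/D}\}$.

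**Comparison with [14, Theorem 2].** Table 1 lists the terms for $v\equiv1$, omitting the common factor $\hat\alpha$. Both bounds are taken at confidence $1-\delta$, and $b=\log(2/\delta)$.

| Term | [14] | Theorem 2 |
|---|---|---|
| Complexity | $\mathfrak R$ | $\Psi=\min\{\mathfrak R,C_0\Gamma\}$ |
| Confidence, global | $\sqrt{\frac{(K-1)b}{2M\kappa}}$ | $\sqrt{\frac b{2M}}$ |
| Confidence, local | $\frac52\big(\sqrt{\mathfrak R}+\sqrt{r/2}\big)\sqrt{\frac{(K-1)b}{M\kappa}}+\frac{25b}{48M}$ | $2\big(\sqrt\Psi+\sqrt{r/2}\big)\sqrt{\frac bM}+\frac b{3M}$ |

*Table 1: The terms of the two risk bounds.*

The bound of [14] has two further terms, involving $\log K$ and $\max_y1/\pi_y$, which pay for estimating the class proportions. Here they are replaced by $\sqrt{b/(2m)}$.

The gain in the confidence terms is elementary: it comes from treating an example and its competitors as one observation. The substantial gain is in the complexity term. Consider the cover whose $j$-th set contains the $j$-th competitor drawn for each example. For this cover, $\mathfrak R$ does not depend on $\kappa$. Apply Theorem 3 with the above $\lambda$, with $\kappa=1$ and with $K\ge(M/D)^{1/3}$. By Theorem 2(d), the resulting class has $\mathfrak R\ge c(D/M)^{1/3}$ under some distribution, and this persists for every $\kappa$. By (3), the same class has $\Psi\le C\sqrt{D/M}$ once $\kappa\ge\min\{K-1,\sqrt{M/D}\}$.

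**Scope.** When the pair losses have small VC dimension, as for the ten-feature linear model of [14], $\mathfrak R$ is already small and the gain is in the confidence terms. We make no optimality claim for the dependence on $\alpha$.

## 4 Conclusion

Up to a universal constant, sampling $\kappa$ competitors per example adds at most $1/\kappa$ to the complexity of the multi-class ranking problem. The finer quantity (1) gives the exact worst-case order for the complexity profiles of Theorem 3. It is attained by plain empirical risk minimization, and no other way of learning a scoring function from the same dyadic examples improves on it.

## A Theory Part

### A.1 Technical Lemmas

For a bounded nonempty $T\subset\mathbb R^n$, write $\operatorname{Rad}(T)=\mathbb E\sup_{a\in T}\sum_t\xi_ta_t$. We use the following standard facts [5].

**(F1) Symmetrization and contraction.** For independent $Z_t$ and bounded functions $h_{g,t}$,
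$$\mathbb E\sup_g\sum_t\big(\mathbb Eh_{g,t}(Z_t)-h_{g,t}(Z_t)\big)\le2\,\mathbb E\sup_g\sum_t\xi_th_{g,t}(Z_t).$$
If the $h_{g,t}(Z_t)$ are centered, then $\mathbb E\sup_g|\sum_t\xi_th_{g,t}(Z_t)|\le2\,\mathbb E\sup_g|\sum_th_{g,t}(Z_t)|$. Multiplying coordinates by fixed numbers in $[-1,1]$ does not increase $\operatorname{Rad}$.

**(F2) Khintchine and Massart.** We have $\mathbb E|\xi_1+\dots+\xi_q|\ge\sqrt{q/2}$. A finite set $T$ in a Euclidean ball of radius $b$ has $\operatorname{Rad}(T)\le b\sqrt{2\log|T|}$.

**(F3) Dudley's integral.** For $T\subseteq\{0,1\}^n$, let $Q(u)$ be the largest size of a subset with pairwise Hamming distances at least $u$. Then $\operatorname{Rad}(T)\le C\int_0^\infty\sqrt{\log Q(u)/u}\,du$.

**(F4) McDiarmid and Bousquet [6].** Let $\Phi=\sup_h(\mathbb Eh-\frac1M\sum_ih(Z_i))$, for i.i.d. $Z_i$ and a countable class of $[0,1]$-valued functions. With probability at least $1-e^{-b}$, we have $\Phi\le\mathbb E\Phi+\sqrt{b/(2M)}$. If all variances are at most $r$, then with probability at least $1-e^{-b}$,
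$$\Phi\le\mathbb E\Phi+\sqrt{2(r+2\mathbb E\Phi)b/M}+b/(3M).$$

In this subsection, $\mathcal F$ is a finite nonempty class of functions from a finite set $\Omega$ to $[-1,1]$. A set of points is *$s$-shattered* if there is a level $a$ such that, for each subset, some $f\in\mathcal F$ is at least $a+s$ on that subset and at most $a$ on the remaining points. Let $V(s)$ be the largest size of such a set, as in [1]. It is the same for $\mathcal F$ and $-\mathcal F$.

The first lemma is a standard repetition argument; compare [19].

**Lemma 1.** *Suppose $\mathbb E\max_f\frac1n\sum_{t\le n}\xi_tf(\omega_t)\le\varrho$ for all $\omega_1,\dots,\omega_n\in\Omega$. Then $V(s)\le32(n-1)\varrho^2/s^2$ for every $s>2\varrho$.*

*Proof.* Let $d=V(s)\ge1$. Subtracting $a+s/2$ from all functions does not change their Rademacher averages. If $d\ge n$, then $n$ shattered points give $\varrho\ge s/2$, a contradiction. So $d\le n-1$, and $n\ge2$.

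Repeat each shattered point $q=\lfloor n/d\rfloor\ge n/(2d)$ times, and complete the list to $n$ points arbitrarily. Remove the added coordinates by contraction. Choosing $f$ according to the signs of the $d$ block sums gives, by (F2),
$$n\varrho\ge d\,\frac s2\sqrt{\frac q2}\ge\frac s4\sqrt{nd}.$$
Hence $d\le16n\varrho^2/s^2\le32(n-1)\varrho^2/s^2$. ∎

The next lemma is the disambiguation argument of [2]. We include the proof because we need a bound that is homogeneous in $d$ and $b$.

**Lemma 2.** *Let $(\omega_t)_{t\in B}$ be a list of $b$ points, let $a\in\mathbb R$, and suppose $V(s)\le d$. There is a family $\mathcal U$ of subsets of $B$, with $\log|\mathcal U|\le Cd^{2/3}b^{1/3}$, such that each $f\in\mathcal F$ has some $U\in\mathcal U$ with*
$$\{t:f(\omega_t)\ge a+s\}\subseteq U\subseteq\{t:f(\omega_t)>a\}.$$

*Proof.* If $b\le d$, take all subsets. Assume $d<b$. Associate with $f$ the vector $p\in\{0,1,*\}^B$ that equals $1$ where $f\ge a+s$, equals $0$ where $f\le a$, and equals $*$ elsewhere. Let $\mathcal P$ be the set of these vectors. For $\mathcal Q\subseteq\mathcal P$, let $\operatorname{sh}(\mathcal Q)$ count the subsets of $B$ on which $\mathcal Q$ realizes all binary patterns. The empty subset is counted when $\mathcal Q\neq\emptyset$.

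For a coordinate $t$, put $\mathcal Q_i=\{p\in\mathcal Q:p_t=i\}$, $i=0,1$. Then
$$\operatorname{sh}(\mathcal Q_0)+\operatorname{sh}(\mathcal Q_1)\le\operatorname{sh}(\mathcal Q).$$
Indeed, a set counted on the left omits $t$ and is counted on the right. If it is counted twice on the left, its union with $\{t\}$ is also counted on the right.

Given $p$, start with $\mathcal Q=\mathcal P$ and scan the coordinates in a fixed order. At $t$, let $i$ maximize $\operatorname{sh}(\mathcal Q_i)$, with a fixed rule for ties. If $p_t=1-i$, write $1-i$, record $t$, and replace $\mathcal Q$ by $\mathcal Q_{1-i}$. Otherwise write $i$ and keep $\mathcal Q$.

The written vector agrees with the binary entries of $p$, and it is determined by the recorded set. Each record at least halves $\operatorname{sh}(\mathcal Q)$, and $p$ stays in $\mathcal Q$. So there are at most $\log_2\operatorname{sh}(\mathcal P)$ records. Let $\mathcal U$ consist of the supports of the written vectors.

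Put $H(x)=\log\sum_{i\le x}\binom bi$. For $0<x\le b$, we have $H(x)\le x\log(eb/x)\le6x^{5/6}b^{1/6}$. The bound $H(x)\le6x^{5/6}b^{1/6}$ also holds for $x=0$ and $x>b$. Since $\log\operatorname{sh}(\mathcal P)\le H(d)$,
$$\log|\mathcal U|\le H\big(H(d)/\log2\big)\le Cd^{25/36}b^{11/36}\le Cd^{2/3}b^{1/3}.\qquad∎$$

For the remaining lemmas, fix $\varepsilon>0$ and $d\ge0$, put $s_j=2^j\varepsilon$, and assume
$$V(s_j)\le d\,4^{-j}\quad\text{for all integers }j\ge0.\tag{4}$$
For a list of points $(\omega_t)_{t\in I}$, let $n_j(f,I)=\#\{t\in I:|f(\omega_t)|\le s_j\}$.

**Lemma 3.** *For every finite list of points and every $j\ge0$, there are words $W_j^f\in\{-,0,+\}^I$, $f\in\mathcal F$, and a probability distribution $q_j$ on words, such that:*

*(i) $W_j^f(t)=0$ if $|f(\omega_t)|\le s_j$, and $W_j^f(t)\ne0$ if $|f(\omega_t)|\ge s_{j+1}$. Every nonzero letter is the sign of $f(\omega_t)$.*

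*(ii) $-\log q_j(W_j^f)\le C\sum_{l\ge j}(d4^{-l})^{2/3}\,n_{l+2}(f,I)^{1/3}$.*

*Proof.* When $s_j\ge1$, take the zero word for every $f$, and let $q_j$ be the point mass on it. Continue by downward induction.

For each $B\subseteq I$, fix families $\mathcal U_j^+(B)$ and $\mathcal U_j^-(B)$ given by Lemma 2 for $\mathcal F$ and $-\mathcal F$, with $a=s=s_j$. Given $f$, let $B$ be the zero set of $W_{j+1}^f$. By (i), $|B|\le n_{j+2}(f,I)$. Choose $U^\pm\in\mathcal U_j^\pm(B)$ with
$$\{t\in B:\pm f(\omega_t)\ge s_{j+1}\}\subseteq U^\pm\subseteq\{t\in B:\pm f(\omega_t)>s_j\}.$$
Obtain $W_j^f$ from $W^f_{j+1}$ by writing $+$ on $U^+$ and $-$ on $U^-$. This gives (i).

To define $q_j$, draw a word from $q_{j+1}$ and let $B$ be its zero set. Draw $U^\pm$ independently and uniformly from $\mathcal U_j^\pm(B)$, and make the same update, with priority to $+$ on overlaps. Then
$$-\log q_j(W_j^f)\le-\log q_{j+1}(W_{j+1}^f)+C(d4^{-j})^{2/3}n_{j+2}(f,I)^{1/3}.$$
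Summing over levels proves (ii). ∎

Now let $Z_1,\dots,Z_N$ be independent random points of $\Omega$, not necessarily identically distributed, such that
$$\mathbb P(|f(Z_t)|\le s)\le2s\quad\text{for all }f\in\mathcal F,\ t\le N,\ s>0.\tag{5}$$
This controls the number of small values of each fixed $f$. The next lemma makes the control uniform. It uses a prior defined on a double sample, a device familiar from [7, 20].

**Lemma 4.** *Under (4) and (5), the numbers $\beta_j=\mathbb E\max_f\#\{t:|f(Z_t)|\le s_j\}$ satisfy $\beta_j\le C2^j(\varepsilon N+d)$ for all $j\ge0$.*

*Proof.* Let $\omega_{t,+1},\omega_{t,-1}$ be copies of $Z_t$, all independent of each other and of the signs $\xi_t$. Realize the sample as $Z_t=\omega_{t,\xi_t}$, and put $Z'_t=\omega_{t,-\xi_t}$. Then $Z'$ is an independent copy of $Z$. Apply Lemma 3 to the $2N$ points $\omega$. The words and the distributions $q_j$ do not depend on $\xi$.

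For a word $W$, let $X(W)$ and $X'(W)$ count its zeros at the positions $(t,\xi_t)$ and $(t,-\xi_t)$, respectively. For fixed $W$,
$$\mathbb E_\xi\exp\big(X(W)/3-X'(W)\big)\le1.$$
Indeed, each $t$ contributes a factor $1$, $e^{-2/3}$ or $(e^{1/3}+e^{-1})/2$, and none of these exceeds one.

Fix $j$. Let $\hat f$ attain the maximum defining $\beta_j$, chosen as a function of $Z$ alone, and put $\hat W=W_j^{\hat f}$. Then
$$\mathbb E\big[q_j(\hat W)e^{X(\hat W)/3-X'(\hat W)}\big]\le\mathbb E\sum_Wq_j(W)e^{X(W)/3-X'(W)}\le1.$$
Jensen's inequality gives
$$\mathbb EX(\hat W)\le3\,\mathbb EX'(\hat W)+3\,\mathbb E[-\log q_j(\hat W)].$$
By Lemma 3(i), the left side is at least $\beta_j$. By Lemma 3(i), (5) and the independence of $\hat f$ and $Z'$, we have $\mathbb EX'(\hat W)\le2s_{j+1}N$. On the double sample, the count $n_{l+2}$ of $\hat f$ has expectation at most $2\beta_{l+2}$. Lemma 3(ii) and concavity therefore yield
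$$\beta_j\le12\cdot2^j\varepsilon N+C\sum_{l\ge j}(d4^{-l})^{2/3}\beta_{l+2}^{1/3}.$$
Put $\beta=\sup_j2^{-j}\beta_j\le N$. Since $\sum_l4^{-2l/3}2^{l/3}<\infty$, we obtain $\beta\le12\varepsilon N+Cd^{2/3}\beta^{1/3}$. This implies $\beta\le C(\varepsilon N+d)$. ∎

**Lemma 5.** *Under (4) and (5),*
$$\mathbb E\max_f\sum_{t=1}^N\xi_t\mathbf 1[f(Z_t)<0]\le C(\varepsilon N+d).$$
*If moreover $|f|\ge2\varepsilon$ on $\Omega$ for all $f\in\mathcal F$, the right side can be replaced by $C\sqrt{(\varepsilon N+d)\,d}$.*

*Proof.* Condition on $Z$ and put
$$\Lambda=\sum_{j\ge0}3^{-j}\max_fn_j(f,[N])\in(0,\infty).$$
Then $n_j(f,[N])\le3^j\Lambda$ for all $f$ and $j$. By Lemma 4, $\mathbb E\Lambda\le C(\varepsilon N+d)$.

Let $T$ be the set of vectors $(\mathbf 1[f(Z_t)<0])_{t\le N}$. We bound its packing numbers by Dudley's method of random coordinates [10]. Suppose $f_1,\dots,f_Q$, with $Q\ge2$, give vectors at pairwise Hamming distance at least $u$. Form $I\subseteq[N]$ by keeping each index independently with probability $p=\min\{1,2\log Q/u\}$. The $Q$ restrictions to $I$ are distinct with probability at least $1/2$. This is clear if $p=1$, and otherwise the failure probability is at most $\binom Q2e^{-pu}\le1/2$.

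Apply Lemma 3 on $I$. Define a distribution $q$ on $\{0,1\}^I$ by drawing a word from $q_j$, replacing $-$ by $1$ and $+$ by $0$, and filling the word's zero positions with fair bits. If $W_j^f$ has $\zeta_f$ zeros, the restricted vector of $f$ has probability at least $q_j(W_j^f)2^{-\zeta_f}$. Moreover, $\zeta_f\le n_{j+1}(f,I)$.

The average of $-\log q$ over the $Q$ restrictions is nonnegative. It is at least $\log Q$ when they are distinct. Take expectations over $I$, and use concavity and $\mathbb En_l(f,I)\le p3^l\Lambda$. Summing the geometric series in Lemma 3(ii) gives, for every $j\ge0$,
$$\tfrac12\log Q\le p3^{j+1}\Lambda+C(d4^{-j})^{2/3}(p3^j\Lambda)^{1/3}.\tag{6}$$

If $u\ge24\Lambda$, choose $j$ with $24\cdot3^j\Lambda\le u<24\cdot3^{j+1}\Lambda$. Then $p3^{j+1}\Lambda\le\frac14\log Q$, so (6) gives $\log Q\le Cd4^{-j}$. Since $3^{5/4}<4$,
$$\log Q(u)\le Cd(\Lambda/u)^{5/4}\qquad(u\ge24\Lambda).\tag{7}$$
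Replacing $T$ by a maximal $24\Lambda$-separated subset changes its Rademacher average by at most $24\Lambda$. Applying (F3) and (7) to that subset,
$$\operatorname{Rad}(T)\le24\Lambda+C\int_0^{24\Lambda}\sqrt{d/u}\,du+C\sqrt d\,\Lambda^{5/8}\int_{24\Lambda}^\infty u^{-9/8}du\le24\Lambda+C\sqrt{d\Lambda}.$$
Taking expectations proves the first claim.

If $|f|\ge2\varepsilon=s_1$ everywhere, the words $W_0^f$ have no zeros. The first term on the right of (6) is then absent for $j=0$. Hence $\log Q(u)\le Cd(\Lambda/u)^{1/2}$ for all $u>0$. Use this in (F3) for $u<24\Lambda$, and use (7) for larger $u$. This gives $\operatorname{Rad}(T)\le C\sqrt{d\Lambda}$, and Jensen's inequality proves the second claim. ∎

### A.2 Proofs

**Proof of Theorem 1.** Denote the left side by $\Delta$. We first pass to sampling with replacement, following Hoeffding [12]. For each $i$, draw $k_{i1},\dots,k_{i\kappa}$ independently and uniformly from $\mathcal Y\setminus\{y_i\}$. Complete their set of values uniformly at random to a subset $Y_i$ of size $\kappa$. By symmetry, $Y_i$ is uniform, and given $Y_i$ each $k_{ia}$ is uniform on $Y_i$. By Jensen's inequality, replacing $\hat e_i(g)$ by $\frac1\kappa\sum_a\ell_g(z_i,k_{ia})$ does not decrease $\Delta$.

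Let $\Omega=\{(i,k):k\ne y_i\}$, and let $Z_1,\dots,Z_N$ enumerate the independent pairs $(i,k_{ia})$. Define
$$f_g^\pm(i,k)=e^\pm(g,(x_i,k))-e^\pm(g,z_i),\qquad\mathcal F^\pm=\{f_g^\pm:g\in\mathcal G\}.$$
For fixed $g$ and $i$, the $L$ values $f_g^\pm(i,k)$ are distinct nonzero multiples of $1/L$ in $[-1,1]$. So the classes $\mathcal F^\pm$ are finite, satisfy (5), and have $|f|\ge1/L$. The tie-breaking rules give
$$\ell_g(z_i,k)=\mathbf 1[k<y_i]\,\mathbf 1[f_g^+(i,k)<0]+\mathbf 1[k>y_i]\,\mathbf 1[f_g^-(i,k)<0].$$
By symmetrization, and by contraction conditionally on $Z$,
$$\Delta\le\frac2N\sum_{\pm}\mathbb E\max_{f\in\mathcal F^\pm}\sum_t\xi_t\mathbf 1[f(Z_t)<0].\tag{8}$$

For every $n$, both classes satisfy the hypothesis of Lemma 1 with $\varrho=2\rho_n$. Thus, for every $\varepsilon>4\rho_n$, condition (4) holds with
$$d=128(n-1)\rho_n^2/\varepsilon^2\le8(n-1).$$
Apply Lemma 5 in (8) and let $\varepsilon\downarrow4\rho_n$. We obtain
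$$\Delta\le C\Big(\rho_n+\frac{n-1}N\Big)\quad\text{for all }n\ge1.\tag{9}$$

It remains to show that $\Delta\le C\rho_{n_0}$. Note that $n_0-1\le N/L$. If $\rho_{n_0}\ge1/(8L)$, the claim follows from (9). Otherwise take $n=n_0$ and $\varepsilon=1/(2L)>4\rho_{n_0}$. Then
$$|f|\ge2\varepsilon,\qquad d\le512NL\rho_{n_0}^2,\qquad\varepsilon N+d\le9N/L.$$
The second part of Lemma 5, inserted in (8), gives $\Delta\le C\rho_{n_0}$. ∎

**Proof of Theorem 2.** Let $R_y(g)$ be the risk conditional on class $y$, and let $R^v(g)=\sum_y\pi_yv_yR_y(g)=\mathbb E\hat R_\kappa^v(g)$. Then $R\le\alpha R^v$. Put $\Phi=\sup_g(R^v(g)-\hat R^v_\kappa(g))$. We bound $\mathbb E\Phi$ in two ways.

First, add and subtract $\frac1M\sum_iv_{y_i}e(g,z_i)$. By (F1), Theorem 1 and (2),
$$\mathbb E\Phi\le2\rho_M+C\Gamma(\rho)\le C_0\Gamma(\rho).$$

Second, the blocks $(z_i,Y_i)$ are i.i.d., so (F1) gives
$$\mathbb E\Phi\le\frac2N\mathbb E\sup_g\sum_i\xi_i\sum_{k\in Y_i}\ell_g(z_i,k)\le\frac2N\mathbb E\sum_jc_j\sup_g\sum_{(i,k)\in\mathcal C_j}\xi_i\ell_g(z_i,k)=\mathfrak R(\mathcal G).$$
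The equality holds because the examples within each $\mathcal C_j$ have distinct indices. Hence $\mathbb E\Phi\le\Psi(\mathcal G)$.

(a) Apply the first inequality of (F4) to the blocks.

(b) The variable $v_{y_i}\hat e_i(g)$ is the conditional expectation, given the block, of $v_{y_i}\ell_g(z_i,k)$ with $k$ uniform on $Y_i$. Its variance is therefore at most $r$ when $g\in\mathcal G_r$. Apply the second inequality of (F4) to $\mathcal G_r$, and use subadditivity of the square root.

(c) Put $F(a)=\sum_y(\mu_y-a\pi_y)_+$ and $u=\sqrt{\log(1/\delta)/(2m)}$. Since $0\le R_y\le1$, we have $R(g)\le\hat\alpha R^v(g)+F(\hat\alpha)$ for $v\equiv1$. Parts (a) and (b) were proved by bounding $R^v$. So it suffices to show that $F(\hat\alpha)\le u$ with probability at least $1-\delta$.

We may assume $u<1$. The function $F$ is continuous and nonincreasing, with $F(0)=1$ and $F(\alpha)=0$. Choose $a_*$ with $F(a_*)=u$, and let $A=\{y:\mu_y>a_*\pi_y\}$. By Hoeffding's inequality, with probability at least $1-\delta$,
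$$\eta(A)\ge\mu(A)-u=a_*\pi(A).$$
On this event $\hat\alpha\ge a_*$, so $F(\hat\alpha)\le u$.

(d) Here $R=\alpha R^v$. For every $g$, we have $R^v(\hat g)\le\hat R^v_\kappa(g)+\Phi$. Take expectations, and then the infimum over $g$. ∎

**Proof of Corollary 1.** Jensen's inequality gives $U_{K-1}\le U_\kappa$. Fix $g_0\in\mathcal G$ and an input $x$. Put probability $1/2$ on each of the best and worst classes of $g_0(x,\cdot)$. The loss of $g_0$ is then a fair bit, so (F2) gives $U_{K-1}\ge1/\sqrt{8M}$.

Next, fix $z_1,\dots,z_M$ and draw $J_1,\dots,J_M$ independently and uniformly from $[M]$. Each index is drawn with the same probability, which is at least $1/2$. Delete repeated draws by contraction, and apply Jensen's inequality to the indicators of being drawn. This gives the first inequality in
$$\frac12\,\mathbb E\sup_g\frac1M\sum_i\xi_ie(g,z_i)\le\mathbb E\sup_g\frac1M\sum_t\xi_te(g,z_{J_t})\le2U_{K-1}+M^{-1/2}.$$
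The second follows by centering the losses and using (F1). Thus $\rho_M\le CU_{K-1}$.

Finally, put $X_g=\hat R_{K-1}(g)-\hat R_\kappa(g)$. Then
$$\sup_g|X_g|\le\sup_g(X_g-X_{g_0})+\sup_g(X_{g_0}-X_g)+|X_{g_0}|.$$
We have $\mathbb EX_{g_0}=0$ and $\mathbb E|X_{g_0}|\le M^{-1/2}$. Theorem 1 with $w\equiv1$ and $w\equiv-1$, together with (2), gives
$$U_\kappa\le U_{K-1}+C(\rho_M+1/\kappa)+M^{-1/2}\le C(U_{K-1}+1/\kappa).\qquad∎$$

**Proof of Theorem 3.** We use Assouad's method [21].

*Parameters.* Let $n$ be the smallest integer in $[M]$ with
$$n\ge\min\big\{M,\ N\max(\lambda_n,1/L)\big\}.$$
Then $n\ge n_0$. If $n=n_0$, then $\Gamma(\lambda)\le\lambda_n$. Otherwise $n-1\ge N/L$, and minimality forces $n-1<N\lambda_{n-1}$, so $\Gamma(\lambda)\le2\lambda_{n-1}$. In both cases,
$$\Gamma(\lambda)\le2\sqrt2\,\lambda_n.\tag{10}$$

If $\lambda_n\ge1/L$, put $d=n$ and $\varepsilon=\lfloor L\lambda_n\rfloor/L$. Otherwise put $\varepsilon=1/L$, and let $d<n$ be the largest index with $\lambda_d\ge1/L$. In this second case, the constancy hypothesis gives $\lambda_n=\lambda_{d+1}\sqrt{(d+1)/n}\le\varepsilon\sqrt{2d/n}$. In both cases,
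$$d\le n,\qquad\varepsilon\le\lambda_d,\qquad\varepsilon\sqrt{d/n}\ge\lambda_n/2,\qquad\min\{M,\varepsilon N\}\le n.\tag{11}$$
Let $B=\varepsilon L+1\in\{2,\dots,K\}$ and $\gamma=\frac16\sqrt{d/n}$.

*The class.* Let $\mathcal A=[d]\times\{\pm1\}$ and $\mathcal X=\mathcal A^B$. Put $\phi(x,k)=(x_k,k)$ for $k\le B$, and $\phi(x,k)=(0,0,k)$ for $k>B$. For $\sigma\in\{\pm1\}^d$, define
$$f_\sigma(j,b,k)=b\sigma_j+k/K\quad(k\le B),\qquad f_\sigma(0,0,k)=-2-k\quad(k>B).$$
The class $\mathcal G=\{f_\sigma\circ\phi\}$ is tie-free. If $y>B$, the loss does not depend on $\sigma$. If $y\le B$, it lies in $[0,\varepsilon]$. By (F2), for every $l\ge1$,
$$\rho_l\le\varepsilon\min\{1,\sqrt{d/l}\}\le\lambda_l.$$
The last step uses $\varepsilon\le\lambda_d$ and the two monotonicity hypotheses.

*The distributions.* Let $P_0$ be uniform on $\mathcal A$. For $\tau\in\{\pm1\}^d$, let $P_\tau(j,b)=(1+\gamma b\tau_j)/(2d)$. Under $\mathcal D_\tau$, the class $y$ is uniform on $[B]$. Given $y$, the coordinates of $x$ are independent, with the following laws.

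- If $M\le\varepsilon N$, then $x_y\sim P_\tau$ and the other coordinates have law $P_0$.
- Otherwise, $x_y\sim P_0$ and the other coordinates have law $P_{-\tau}$.

*The excess risk.* For any function $f$ of the features and any $a\in\mathcal A$, put
$$h_f(a)=\mathbb E\operatorname{sgn}\big(f(a,y)-f(a',k)\big),\qquad\theta_j(f)=\tfrac12\big(h_f(j,1)-h_f(j,-1)\big)\in[-1,1].$$
Here $a'\sim P_0$, the pair $(y,k)$ is an independent uniform pair of distinct elements of $[B]$, and $\operatorname{sgn}0=0$. By antisymmetry, $\mathbb E_{P_0}h_f=0$.

Under $\mathcal D_\tau$, with $k$ uniform on $[B]\setminus\{y\}$, the mean of $\operatorname{sgn}(f(x_y,y)-f(x_k,k))$ is $\mathbb E_{P_\tau}h_f$ in the first case and $-\mathbb E_{P_{-\tau}}h_f$ in the second. Both equal $\frac\gamma d\sum_j\tau_j\theta_j(f)$. Discard the competitors $k>B$ and use $\mathbf 1[s\le0]\ge(1-\operatorname{sgn}s)/2$. This gives
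$$R(f\circ\phi)\ge\frac\varepsilon2\Big(1-\frac\gamma d\sum_j\tau_j\theta_j(f)\Big).$$
For $f=f_\tau$, equality holds and $h_f(j,b)=b\tau_j/2$. Therefore
$$R(f\circ\phi)-\min_{\mathcal G}R\ge\frac{\varepsilon\gamma}2\Big(\frac12-\frac1d\sum_j\tau_j\theta_j(f)\Big).\tag{12}$$

*The information in the sample.* The dyadic examples are determined by the classes $y_i$, the sets $Y_i$, and the coordinates of each input indexed by $(Y_i\cup\{y_i\})\cap[B]$. The law of the $(y_i,Y_i)$ does not depend on $\tau$. Given these variables, the observed coordinates are independent. The expected number of them whose law depends on $\tau$ is $M$ in the first case and $\varepsilon N$ in the second. By (11), it is at most $n$.

If $\tau$ and $\tau'$ differ in one coordinate, then
$$\mathrm{KL}(P_\tau\|P_{\tau'})=\frac\gamma d\log\frac{1+\gamma}{1-\gamma}\le\frac{4\gamma^2}d .$$
The divergence between the two laws of the observations is thus at most $4\gamma^2n/d=1/9$. By Pinsker's inequality, their total variation distance is less than $1/4$.

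Draw $\tau$ uniformly. Pairing the vectors that differ in coordinate $j$ gives $\mathbb E[\tau_j\theta_j(\hat f)]\le1/4$. By (12), (11) and (10), the expected excess risk, averaged over $\tau$, is at least
$$\frac{\varepsilon\gamma}8=\frac\varepsilon{48}\sqrt{\frac dn}\ge\frac{\lambda_n}{96}\ge\frac{\Gamma(\lambda)}{300}.$$
Some $\tau$ attains at least this average. ∎
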